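\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\lberr}{\mathrm{lberr}}
\newcommand{\rkerr}{\mathrm{rkerr}}

\begin{document}

\title{The Sample Complexity of a Leaderboard with Public Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a typical machine learning competition, the validation inputs are public and only their labels are hidden. We determine how many labels a reliable leaderboard needs in this setting. Suppose that it must show, for each account, a best submission and its score, with precision $\epsilon$. For $k$ submissions and $M$ accounts, the answer is $\Theta(\epsilon^{-2}\sqrt{B}\log(2k/B))$, where $B=\min\{k,M/\epsilon,1/\epsilon^{2}\}$. The same holds up to the logarithmic factor if only scores or only ranks are shown. With many submissions, the exponent of $1/\epsilon$ is therefore $5/2$ for one account and $3$ for unlimited accounts. The upper bound is attained by a simple algorithm without parameters. The lower bound comes from an attack that works against every leaderboard.
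\end{abstract}

\section{Introduction}

The host of a prediction competition publishes $n$ validation inputs and keeps their labels. Participants send in vectors of predicted labels, and a leaderboard tells them how they are doing. Since they can use this feedback in later submissions, they may end up fitting the noise in the hidden labels. The host has to decide what to display, and how large $n$ must be for the display to be trusted.

Blum and Hardt \cite{BH} proposed the Ladder, which only reports clear improvements. Zheng \cite{Zheng} argued through two attacks that a mechanism of this kind cannot be avoided, and brought the number $M$ of accounts into the analysis. That paper proves that $O(M\epsilon^{-3}\log k)$ samples give precision $\epsilon$ over $k$ submissions, and observes that Ladder gives no protection when accounts are unlimited. It leaves open whether the cubic bound is tight.

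Hardt \cite{Hardt} showed that the exponent $3$ is right for Ladder itself, and that adding noise lowers it to $5/2$ for one account. He conjectured that $2$ is possible. For arbitrary leaderboards with one account, the best lower bound that we know of is still the non-adaptive $\Omega(\epsilon^{-2}\log k)$ of \cite{BH}. The recent bounds of Allouah and Duchi \cite{AD} for several criteria leave the same gap in $\epsilon$ when there is one criterion. Gribelyuk et al.\ \cite{GLL} can score all $k$ submissions with $\tilde{O}(\sqrt{k}/\epsilon+\epsilon^{-2})$ samples.\footnote{$\tilde{O}$ hides logarithmic factors.}

All these theorems are stated for participants who do not see the validation inputs. In the competitions described in \cite{Zheng}, and in the attacks given there, they do see them. What is the best possible leaderboard for such a competition? Is there one that survives unlimited accounts? Does it help to hide the scores and show only ranks? Can the precision be chosen without knowing $k$ and $M$?

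This article answers these questions. The optimal sample complexity is
\[
\Theta\left(\frac{\sqrt{B}}{\epsilon^{2}}\log\frac{2k}{B}\right),\qquad B=\min\left\{k,\frac{M}{\epsilon},\frac{1}{\epsilon^{2}}\right\}.
\]
Accounts beyond the first $1/\epsilon$ are of no further use to an attacker. The cubic number of samples that Ladder spends on one account is necessary and sufficient for unlimited accounts. For one account the exponent $5/2$ is optimal, so the analogue of Hardt's conjecture for public inputs is false. We first describe the attack (Section \ref{sec:failure}) and the leaderboard that matches it (Section \ref{sec:algo}). We then state the theorem (Section \ref{sec:complexity}) and prove it (Section \ref{sec:proof}).

The closest lower bounds concern mechanisms that answer every query and are \emph{assumed} to be accurate on the sample as well as on the population. Nissim et al.\ \cite{NSSSU} prove a bound of order $\sqrt{k}/\epsilon^{2}$, which together with a reduction in \cite{Hardt} already points to the exponent $5/2$. Lyu and Talwar \cite{LT} prove a bound of order $\sqrt{\log|\Omega|}\log k/(\epsilon^{3}\log(1/\epsilon))$ on a domain $\Omega$, by an attack with success probability of order $\epsilon$. Both attacks find out which points belong to the sample. With public inputs this is known from the start, and the only secret is one noisy label per point. Our attack extracts this noise from the feedback of a leaderboard. It assumes nothing about the host, succeeds with constant probability, and loses no logarithmic factor. Our algorithm is built on known ideas from differential privacy, credited below. What is new there is that it attains the exact rate for all $k$ and $M$ at once.

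\section{Failure of every leaderboard\label{sec:failure}}

We consider binary labels $y\in\{\pm1\}^{n}$. Given the public inputs $X_{1},\ldots,X_{n}$, the labels are independent, with means $\mu_{i}=\E[Y\mid X=X_{i}]$. We call $\mu\in[-1,1]^{n}$ the \emph{instance}. A submission is a vector $u\in\{\pm1\}^{n}$. For $\nu\in[-1,1]^{n}$, write
\[
R_{\nu}(u):=\frac12+\frac{1}{2n}\langle u,\nu\rangle .
\]
The \emph{validation score} $R_{y}(u)$ is the fraction of correct predictions. The \emph{true score} $R_{\mu}(u)$ is the expected accuracy against fresh labels for the same inputs. This is the natural target here, because a submission says nothing about other inputs.

The host sees $y$ and the submissions, but not $\mu$. It may be randomized and has unlimited computing power. We treat all participants together as one randomized \emph{strategy}, which chooses an account and a submission in each round. A strategy may be tailored to $\mu$, but it learns about the draw of $y$ only from the leaderboard.

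\subsection{An unfaithful leaderboard is inaccurate}

With hidden inputs, a host can profit from departing from the validation scores, as in \cite{GLL}. With public inputs it cannot, because the labels might be noiseless.

\begin{lem}\label{lem:two}
Fix a leaderboard. Let $\mathcal{E}_{\nu}$ be a measure of error computed from the interaction and the scores $R_{\nu}$. Draw an instance $\mu$ and a strategy from any joint distribution, and then draw $y$ according to $\mu$. If
\[
\Pr\{\mathcal{E}_{\mu}>\alpha\ \text{or}\ \mathcal{E}_{y}>\alpha\}\ge2/3,
\]
then some fixed strategy achieves $\Pr\{\mathcal{E}_{\nu}>\alpha\}\ge1/3$ on some fixed instance $\nu$.
\end{lem}
\begin{proof}
One of the two events has probability at least $1/3$. If it is the first, fix $\mu$ and the strategy by averaging. If it is the second, fix $y$ and the strategy by averaging, and take $\nu=y$. On this instance the labels equal $y$, and the interaction is unchanged because the host never sees the instance.
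\end{proof}

It is therefore enough to hack the leaderboards that stay close to the validation scores.

\subsection{A faithful leaderboard is hackable\label{sec:attack}}

The attacker owns many weak predictors and asks the leaderboard which way each one points. It already knows the answers. The host does not, and must work them out from the labels, so that each answer is slightly correlated with the label noise. A weighted vote then accumulates these correlations.

The attack has two integer parameters $J,L\ge1$. Put
\[
\gamma=10^{-6},\qquad q=\frac{n}{8L},\qquad a=\frac{J^{1/4}}{\gamma\sqrt{q}},\qquad W=\sqrt{J/\gamma},\qquad\alpha=\frac{\gamma^{3}a}{2}.
\]
We will choose $J$ and $L$ such that
\begin{equation}
\sqrt{J}L\ge\gamma^{-5}\qquad\text{and}\qquad Ja^{2}\le\gamma^{3}.\label{eq:cond}
\end{equation}
Since $na^{2}=8\gamma^{-2}\sqrt{J}L$, we then have
\begin{equation}
a\le\gamma,\qquad q^{-1/2}\le\gamma a,\qquad aW\le\gamma,\qquad1/n\le\alpha/10.\label{eq:small}
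\end{equation}

\paragraph*{The instance.}
Take disjoint groups of points $G_{1},\ldots,G_{L}$ with
\begin{equation}
\sum_{l}\bigl||G_{l}|-q\bigr|\le\gamma qL,\label{eq:groups}
\end{equation}
for example of size $\lfloor q\rfloor$ each. Their union $G$ has at most $2qL=n/4$ points. Let $l(i)$ be the group of $i\in G$. Outside $G$, set $\mu_{i}=1$.

For $j\le J$, $l\le L$ and $i\in G$, independently draw $\theta_{jl}$ uniformly from $[-a,a]$, and $x_{ji},x'_{ji}$ uniformly from $\{\pm1\}$. The attacker knows all of them. For $i\in G$, set
\[
\mu_{i}^{0}=0,\qquad\mu_{i}^{j}=\mu_{i}^{j-1}+\theta_{j\,l(i)}\,x_{ji}\,1_{\{|\mu_{i}^{j-1}|\le\gamma\}},\qquad\mu_{i}=\mu_{i}^{J}.
\]
Notice that $|\mu_{i}^{j}|\le2\gamma$.

As in the shifted majority attack of \cite{Hardt}, the known labels serve to shift scores. The submission with \emph{pattern} $v\in\{\pm1\}^{G}$ and \emph{base} $b\in[\frac12,\frac78]$ equals $v$ on $G$. Its other coordinates are chosen, as a function of $b$ alone, so that $\tilde{b}:=\frac12+\frac{1}{2n}\sum_{i\notin G}u_{i}$ lies in $[b,b+\frac1n)$. Both of its scores are within $1/8$ of $\tilde{b}$.

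\paragraph*{The phases.}
The attacker keeps a vote $w_{i}^{j}$ for each $i\in G$, starting from $w_{i}^{0}=0$. In phase $j=1,\ldots,J$, the point $i$ is \emph{active} if $|\mu_{i}^{j-1}|\le\gamma$ and $|w_{i}^{j-1}|\le W$. Let $\tilde{x}_{ji}=x_{ji}$ if $i$ is active, and $\tilde{x}_{ji}=x'_{ji}$ otherwise. The \emph{probe} $\sigma\in\{\pm1\}^{L}$ has pattern $(\sigma_{l(i)}\tilde{x}_{ji})_{i\in G}$. Its base is $\frac12+ra$ if this is the $r$-th phase in which the submitting account is used.

The attacker selects one probe $\hat{\sigma}_{j}$, in a way that depends on what is displayed.
\begin{itemize}
\item \emph{The best submission of each account.} The accounts take the phases in turn. The current account submits all $2^{L}$ probes, and $\hat{\sigma}_{j}$ is the one then shown as its best. (If an older submission is shown, $\hat{\sigma}_{j}$ is all ones.)
\item \emph{Scores only}, with $L=1$. The accounts take the phases in turn. The current account submits the probe $\sigma=1$. Then $\hat{\sigma}_{j}=1$ if its displayed score is at least $\tilde{b}$, and $\hat{\sigma}_{j}=-1$ otherwise.
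\item \emph{Ranks only}, with $M\ge2^{L}$. The accounts form $\lfloor M/2^{L}\rfloor$ teams of size $2^{L}$, which take the phases in turn. Each member of the current team submits a different probe, and $\hat{\sigma}_{j}$ is the probe of the highest ranked member, with ties broken in a fixed order.
\end{itemize}
We will make sure that
\begin{equation}
\text{each account is used in at most }1/(20a)\text{ phases.}\label{eq:room}
\end{equation}
At the end of the phase, the votes become
\[
w_{i}^{j}=w_{i}^{j-1}+\hat{\sigma}_{j\,l(i)}\,\tau(\theta_{j\,l(i)})\,x_{ji}\,1_{\{i\text{ active}\}},\qquad\text{where }\tau(\theta)=1-\theta^{2}/a^{2}.
\]
Thus $|w_{i}^{j}|\le W+1\le2W$.

\paragraph*{The final submission.}
The attacker draws independent signs $v_{i}$, $i\in G$, with means $w_{i}^{J}/(3W(1-\mu_{i}^{2}))$. Account 1 submits the pattern $v$ with base $0.85$. If only ranks are displayed, account 2 also submits the pattern $-v$ with base $0.85+4\alpha+\frac1n\sum_{i\in G}v_{i}\mu_{i}$.

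\medskip
We will show that this attack forces an error of order $a$. It needs about $J2^{L}$ submissions, it needs $J=O(M/a)$ by (\ref{eq:room}), and it needs $J=O(1/a^{2})$ by (\ref{eq:cond}). These are the three terms of $B$. Retiring the points with a large vote comes from interactive fingerprinting \cite{SU,LT}. Using all sign patterns over $L$ groups to gain a factor $\log k$ follows \cite{BUV,LT}.

\section{Learning Ladder leaderboard\label{sec:algo}}

Ladder guesses that a submission is not a record, and leaks information mainly when this guess is wrong. New accounts make it wrong as often as the attacker likes. Our leaderboard also learns a linear model of the scores, and so it can guess that a submission \emph{is} a record.

\paragraph*{Notation.}
Let $\phi(u)=\frac{1}{\sqrt2}(1,u/\sqrt{n})\in\mathbb{R}^{n+1}$. This is a unit vector, and $R_{y}(u)=\langle\phi(y),\phi(u)\rangle$. For $\lambda\ge1$, let
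\[
\omega_{\lambda}(x)=\frac{\pi}{2}\cdot\frac{e^{\lambda\bar{x}}-1}{e^{\lambda}-1},\qquad\text{where }\bar{x}=\min\{1,\max\{0,x\}\}.
\]
The letter $\xi$ denotes a fresh random variable with density $\cos^{2}(\pi x/2)$ on $[-1,1]$. The \emph{entry} of an account is the submission displayed as its best.

\begin{algorithm}[H]
\caption{Learning Ladder\label{alg}}
Set $z\leftarrow0\in\mathbb{R}^{n+1}$, $V\leftarrow0$, $r\leftarrow0$. A new account has score $0$ and its first submission as entry.

\textbf{for} round $t=1,2,\ldots$ \textbf{do}
\begin{enumerate}\itemsep0pt
\item Receive a submission $u$ from an account with current score $R$.
\item $r\leftarrow r+1$,\quad $\lambda_{t}\leftarrow1+\ln r$,\quad $V_{t}\leftarrow V+\lambda_{t}^{2}$,\quad $\eta_{t}\leftarrow V_{t}^{1/4}/\sqrt{n}$.
\item $h\leftarrow R_{y}(u)$,\quad $g\leftarrow\max\{R,\langle z,\phi(u)\rangle\}$.\quad \textbf{If} $g>R$ \textbf{then} $d\leftarrow|h-g|$ \textbf{else} $d\leftarrow h-g$.
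\item With probability $p_{t}=\sin^{2}\omega_{\lambda_{t}}(d/\eta_{t}-3)$, make a \emph{correction}:
\[
\hat{h}\leftarrow h+\eta_{t}\xi,\qquad z\leftarrow z+(\hat{h}-g)\phi(u),\qquad V\leftarrow V_{t},\qquad r\leftarrow0.
\]
Otherwise $\hat{h}\leftarrow g$.
\item \textbf{If} $\hat{h}>R$ \textbf{then} the account gets the score $\hat{h}$ and the entry $u$.
\end{enumerate}
\textbf{end for}
\end{algorithm}

Algorithm \ref{alg} takes $O(n)$ operations per submission. It never corrects its guess $g$ when $d\le3\eta_{t}$, and always does when $d\ge4\eta_{t}$. The precision $\eta_{t}$ starts at $1/\sqrt{n}$ and grows with the amount of information released so far. The host has nothing to tune. (The parameter-free Ladder of \cite{BH} was hacked in \cite{Zheng}.)

Answering from a model that is corrected after a noisy test is the idea of private multiplicative weights \cite{HR}, and the additive update appears in \cite{GRU}. Noisy tests were brought to leaderboards in \cite{Hardt}. Bounded noise was used to save a logarithm in \cite{DK}.

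\section{Sample complexity\label{sec:complexity}}

Consider an account $m$ that has submitted by round $t$. Let $R_{t}^{m}$ be its displayed score and $u_{t}^{m}$ its entry. Let $\mathrm{best}_{\nu}(m,t)$ be the largest $R_{\nu}(u)$ among its submissions so far. The three kinds of display lead to three errors:
\begin{align*}
\err_{\nu}&:=\max_{m,t}\ \max\bigl\{\mathrm{best}_{\nu}(m,t)-R_{t}^{m},\ R_{t}^{m}-R_{\nu}(u_{t}^{m})\bigr\},\\
\lberr_{\nu}&:=\max_{m,t}\ \bigl|R_{t}^{m}-\mathrm{best}_{\nu}(m,t)\bigr|,\\
\rkerr_{\nu}&:=\max\bigl\{\mathrm{best}_{\nu}(m',t)-\mathrm{best}_{\nu}(m,t):\ m\text{ is ranked at least as high as }m'\text{ at time }t\bigr\}.
\end{align*}
The first is small when the displayed score is close both to the best score of the account and to the score of its entry. The second is the leaderboard error of \cite{BH,Zheng}. The third applies to rankings, with ties allowed. We have $\lberr_{\nu}\le\err_{\nu}$, and ranking by displayed score gives $\rkerr_{\nu}\le2\,\lberr_{\nu}$.

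\begin{thm*}
There is an absolute constant $c>0$ with the following property. Consider a competition with $n$ public validation inputs, at most $k$ submissions and at most $M$ accounts. For $0<\epsilon\le1$, let
\[
B=\min\left\{k,\frac{M}{\epsilon},\frac{1}{\epsilon^{2}}\right\},\qquad N(\epsilon)=\frac{\sqrt{B}}{\epsilon^{2}}\left(2+\ln\frac{k}{B}\right).
\]
\begin{enumerate}
\item[(a)] If $n\ge N(\epsilon)$, Learning Ladder satisfies $\E\,\err_{\mu}\le33\epsilon$ for every instance $\mu$ and every strategy.
\item[(b)] If $n\le N(\epsilon)$, then for every leaderboard there are an instance $\mu$ and a strategy such that $\Pr\{\err_{\mu}\ge c\epsilon\}\ge1/3$.
\item[(c)] Suppose that $n\le\sqrt{B}/\epsilon^{2}$, or that $n\le N(\epsilon)$ and $M\ge k$. Then the conclusion of (b) also holds for $\lberr_{\mu}$ and, if $k,M\ge2$, for $\rkerr_{\mu}$.
\end{enumerate}
\end{thm*}

For $s\ge1$ we have $s^{2}N(\epsilon)\le N(\epsilon/s)\le s^{3}N(\epsilon)$. Parts (a) and (b) thus determine the sample complexity up to a constant factor, for every target error below an absolute constant. The leaderboard in (b) and (c) may be designed for the given $k$, $M$ and $\epsilon$, while Learning Ladder knows none of them.

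To read the theorem as an error rate, suppose that $k\ge n\ge2$. If $n=N(\epsilon)$, then $B\le n^{2/3}$, so $\ln(k/B)$ has the order of $\ln k$. The optimal value of $\E\,\err_{\mu}$ in the worst case is therefore
\[
\Theta\left(\min\left\{1,\ M^{1/5}\left(\frac{\log k}{n}\right)^{2/5},\ \left(\frac{\log k}{n}\right)^{1/3}\right\}\right).
\]
The guarantee for Ladder in \cite{Zheng}, whose proof carries over to public inputs, is $(M\log k/n)^{1/3}$. We draw three conclusions.

First, a host need not withhold the scores of submissions that fail to set a record. It can treat every submission as a new account, so that $M=k$, and report all $k$ scores with error $O((\log k/n)^{1/3})$. For $M=k$ the errors $\err$ and $\lberr$ coincide, and no mechanism does better.

Second, hiding the scores saves at most a logarithmic factor. The enumeration attack of \cite{Zheng} defeats exact ranks with two accounts. Part (c) applies to every way of coarsening or randomizing the ranks.

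Third, public inputs are polynomially more expensive than hidden ones. For $k=M=\epsilon^{-2}$, the mechanism of \cite{GLL} estimates population scores from $\tilde{O}(\epsilon^{-2})$ hidden samples. Estimating true scores on public inputs takes $\Theta(\epsilon^{-3})$.

\section{Proof of the theorem\label{sec:proof}}

Write $\Gamma(x)=\sqrt{x}\,(2+\ln(k/x))$, so that $N(\epsilon)=\Gamma(B)/\epsilon^{2}$ and $1\le B\le k$. Since $\Gamma'(x)=\ln(k/x)/(2\sqrt{x})$, this function increases on $(0,k]$.

\subsection{Upper bound}

Assume that $n\ge N(\epsilon)$. Additional rounds cannot decrease the error, so we take exactly $k$ rounds. We show that the precision stays below $\sqrt2\,\epsilon$, and then that one label has little influence on the interaction. Notice that $V_{t}$, $\eta_{t}$ and the score of each account never decrease.

\begin{lem}\label{lem:eta}
For every $y$, almost surely, all displayed scores lie in $[0,2]$ and $\eta_{k}\le\sqrt2\,\epsilon$.
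\end{lem}
\begin{proof}
Consider a correction, with step $s=\hat{h}-g$. Since $|h-g|\ge d>3\eta_{t}$, the step has the sign of $h-g$, and
\[
2\eta_{t}\le|s|\le\tfrac43|h-g|.
\]
The residual $h-\langle z,\phi(u)\rangle$ has the same sign and absolute value at least $|h-g|$. Indeed, either $g=\langle z,\phi(u)\rangle$, or else $h>g=R>\langle z,\phi(u)\rangle$. Hence the correction changes $\|z-\phi(y)\|^{2}$ by
\[
s^{2}-2s\bigl(h-\langle z,\phi(u)\rangle\bigr)\le-s^{2}/2.
\]
This quantity starts at $1$. So $\|z-\phi(y)\|\le1$ at all times, and $\sum s^{2}\le2$.

A positive step has $\hat{h}\le h+(h-g)/3\le4/3$, and it raises the score of its account by at least $s$. The positive steps therefore sum to at most $4M/3$. In all other rounds $\hat{h}\le g$, and $\langle z,\phi(u)\rangle\le h+1\le2$. So the scores stay in $[0,2]$.

As in the analysis of Winnow \cite{Lit}, the negative steps can be charged to the positive ones. The first coordinate of $z$ equals $\sum s/\sqrt2$ and is within $1$ of $1/\sqrt2$. Thus $\sum s\ge1-\sqrt2$, and
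\[
\sum|s|\le\frac{8M}{3}+\sqrt2-1\le4M.
\]
It follows that at most $\min\{k,2M/\epsilon,1/(2\epsilon^{2})\}\le2B$ corrections have $\eta_{t}\ge\epsilon$.

Split the rounds into \emph{stretches}, each ending with a correction or with round $k$. Then $V_{k}$ is the sum of $(1+\ln(\text{length}))^{2}$ over the stretches. Those that end with $\eta_{t}<\epsilon$ come first, and contribute less than $n^{2}\epsilon^{4}$ in total. The number $K$ of the others is at most $\min\{k,3B\}$. The function $(1+\ln x)^{2}$ is increasing and concave for $x\ge1$. So, if $K\ge1$, they contribute at most
\[
K\left(1+\ln\frac{k}{K}\right)^{2}\le\Gamma(K)^{2}\le3\Gamma(B)^{2}\le3n^{2}\epsilon^{4}.
\]
Therefore $\eta_{k}^{4}=V_{k}/n^{2}\le4\epsilon^{4}$.
\end{proof}

By Lemma \ref{lem:eta} the error is at most $2$. We may thus assume that $\epsilon\le1/2$, which gives $\eta_{k}\le1$. We also fix the coins of the strategy. The \emph{outcome} of a round is $\hat{h}$ if there is a correction, and a symbol $\bot$ otherwise. The \emph{transcript} is the sequence of outcomes. It determines the submissions, the display, and the variables $z,V,r$.

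\begin{lem}\label{lem:tv}
If $y$ and $y'$ differ in one label, the laws $P$ and $P'$ of their transcripts are at total variation distance at most $53\epsilon$.
\end{lem}
\begin{proof}
Fix a history of $t-1$ outcomes arising under $P$. Let $P_{t}$ and $P'_{t}$ be the laws of the next outcome when the algorithm continues from this history with $y$ and with $y'$. Let $H_{t}$ be the $L^{2}$ distance between the square roots of their densities. Write $r_{t}$ for the value of $r$ after Step 2, and $\delta=1/(n\eta_{t})$. Changing the label moves $h$ and $d$ by at most $1/n=\delta\eta_{t}$. Also $\lambda_{t}\delta\le\eta_{t}\le1$, since $\lambda_{t}^{2}\le V_{t}$.

Let $\omega,\omega'$ be the two angles in Step 4. The function $\omega_{\lambda_{t}}(x)+\beta$ equals $\beta e^{\lambda_{t}\bar{x}}$, where $\beta=\frac{\pi/2}{er_{t}-1}\le\frac{\pi}{2r_{t}}$. Using $\omega\le\frac{\pi}{2}\sin\omega$, we get
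\[
|\omega-\omega'|\le(e^{\lambda_{t}\delta}-1)(\omega+\beta)\le\pi\lambda_{t}\delta\left(\sqrt{p_{t}}+1/r_{t}\right).
\]
The square root of the density of $P_{t}$ is $(\cos\omega,f_{h}\sin\omega)\in\mathbb{R}\oplus L^{2}(\mathbb{R})$, where
\[
f_{h}(x)=\eta_{t}^{-1/2}\cos\left(\frac{\pi(x-h)}{2\eta_{t}}\right)1_{\{|x-h|\le\eta_{t}\}}.
\]
This function is absolutely continuous and has norm $1$, and its derivative has norm $\pi/(2\eta_{t})$. Thus $\|f_{h}-f_{h'}\|\le\pi\delta/2$, where $h'=R_{y'}(u)$. By the triangle inequality, $H_{t}\le|\omega-\omega'|+\sqrt{p_{t}}\,\pi\delta/2\le5\lambda_{t}\delta(\sqrt{p_{t}}+1/r_{t})$. Hence
\[
H_{t}^{2}\le\frac{50}{n}\cdot\frac{\lambda_{t}^{2}}{\sqrt{V_{t}}}\left(p_{t}+\frac{1}{r_{t}^{2}}\right).
\]

We sum over $t$ and take the expectation under $P$. We may then replace $p_{t}$ by the indicator of a correction. At a correction $\lambda_{t}^{2}$ is the increase of $V$, so the sum of $\lambda_{t}^{2}/\sqrt{V_{t}}$ over corrections is at most $2\sqrt{V_{k}}$. For the other term, we have $\sum_{r\ge1}(1+\ln r)^{2}/r^{2}\le6$. Moreover $V_{t}\ge j$ in the $j$-th stretch, and there are at most $V_{k}$ stretches. So $\sum_{t}\lambda_{t}^{2}/(r_{t}^{2}\sqrt{V_{t}})\le12\sqrt{V_{k}}$. Altogether,
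\[
\E_{P}\sum_{t}H_{t}^{2}\le700\,\E_{P}\,\eta_{k}^{2}\le1400\epsilon^{2}.
\]

It remains to combine the rounds; compare the chain rule for Hellinger distance in \cite{Jayram}. Let $\bar{P}$ be the law that draws each outcome from $(P_{t}+P'_{t})/2$. For densities $f,f'$, bounding relative entropy by $\chi^{2}$ gives
\[
\mathrm{KL}\left(f\,\Big\|\,\frac{f+f'}{2}\right)\le\int\frac{(f-f')^{2}}{2(f+f')}\le\int\left(\sqrt{f}-\sqrt{f'}\right)^{2}.
\]
The chain rule for relative entropy yields $\mathrm{KL}(P\|\bar{P})\le1400\epsilon^{2}$. By Pinsker's inequality, $P$ is within $\sqrt{700}\,\epsilon$ of $\bar{P}$. By symmetry, so is $P'$.
\end{proof}

\begin{proof}[Proof of (a)]
In a round with a correction, $|\hat{h}-h|\le\eta_{t}$. In a round without one, $\hat{h}=g$ and $d<4\eta_{t}$. In both cases the new score of the account is at least $h-4\eta_{t}$, and if it has increased, it is at most $h+4\eta_{t}$. So $\err_{y}\le4\eta_{k}$.

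We finish with the monitor argument of \cite{BNSSSU}. The maximum defining $\err_{\mu}$ is attained by a term $R_{\mu}(u)-R_{t}^{m}$ or by a term $R_{t}^{m}-R_{\mu}(u_{t}^{m})$. Put $v=-u$ in the first case and $v=u_{t}^{m}$ in the second. For fixed $\mu$, the vector $v$ is a function of the transcript, and
\[
\err_{\mu}\le4\eta_{k}+\frac{1}{2n}\langle v,y-\mu\rangle.
\]
Conditionally on all labels but the $i$-th, Lemma \ref{lem:tv} gives
\[
\E[v_{i}(y_{i}-\mu_{i})]=\frac{1-\mu_{i}^{2}}{2}\bigl(\E[v_{i}\mid y_{i}=1]-\E[v_{i}\mid y_{i}=-1]\bigr)\le53\epsilon.
\]
Thus $\E\,\err_{\mu}\le(4\sqrt2+53/2)\epsilon\le33\epsilon$.
\end{proof}

\subsection{Analysis of the attack}

Fix a leaderboard, and run the attack of Section \ref{sec:attack} under conditions (\ref{eq:cond}), (\ref{eq:groups}) and (\ref{eq:room}). Let $\F_{j}$ be generated by $y$, by all the coins of the host, and by the variables $\theta,x,x'$ of the first $j$ phases. Let $A_{jl}$ be the set of points of $G_{l}$ that are active in phase $j$. It is determined by $\F_{j-1}$. The selection $\hat{\sigma}_{j}$ is determined by $\F_{j-1}$ and $\tilde{x}_{j}$. For $i\in G$, put
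\[
\Lambda_{i}^{j}=\frac{1}{1+y_{i}\mu_{i}^{j}},\qquad\text{so that }|\Lambda_{i}^{j}-1|\le3\gamma.
\]
The labels depend on all $J$ predictors. The next lemma lets us nevertheless reveal the labels first, and the predictors one at a time.

\begin{lem}\label{lem:law}
Given $\F_{j-1}$, the vector $\theta_{j}$ is uniform on $[-a,a]^{L}$. Given $\F_{j-1}$ and $\theta_{j}$, the signs $x_{ji},x'_{ji}$ are all independent, the $x'_{ji}$ are uniform, and
\[
\E\Lambda_{i}^{j}=\Lambda_{i}^{j-1},\qquad\E[x_{ji}\Lambda_{i}^{j}]=0.
\]
Under the same conditioning, $\Pr\{x_{ji}=x\}=\frac12(1+\theta_{jl}y_{i}\Lambda_{i}^{j-1}x)$ for $i\in A_{jl}$.
\end{lem}
\begin{proof}
Given all the $\theta$'s, the sequences $(\mu_{i}^{j})_{j}$ for $i\in G$ are independent martingales. So the probability of the labels $y$, given the variables of the first $j$ phases, is $\prod_{i\in G}(1+y_{i}\mu_{i}^{j})/2$. By Bayes' rule, the law of $(\theta_{j},x_{j},x'_{j})$ given $\F_{j-1}$ has density $\prod_{i\in G}\Lambda_{i}^{j-1}/\Lambda_{i}^{j}$ with respect to its original law. The $i$-th factor is $1+\theta_{j\,l(i)}y_{i}\Lambda_{i}^{j-1}x_{ji}$ if $|\mu_{i}^{j-1}|\le\gamma$, and $1$ otherwise. It averages to $1$ over $x_{ji}$, and its product with $\Lambda_{i}^{j}$ does not depend on $x_{ji}$. All the claims follow.
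\end{proof}

Define
\[
D_{jl}=\frac1q\sum_{i\in G_{l}}\tilde{x}_{ji}y_{i}.
\]
The probe $\sigma$ of phase $j$ has validation score
\begin{equation}
\tilde{b}+\frac{\langle\sigma,D_{j}\rangle}{16L}.\label{eq:probe}
\end{equation}
We now check that few points retire, so that $D_{j}$ is close to $\theta_{j}$.

\begin{lem}\label{lem:D}
With probability at least $1-450\gamma$,
\[
\max_{j}\|D_{j}\|_{1}\le2aL,\qquad\sum_{j}\|D_{j}-\theta_{j}\|_{1}\le\frac{aJL}{32},\qquad\sum_{j}\|\theta_{j}\|_{1}\ge\frac{7aJL}{16}.
\]
\end{lem}
\begin{proof}
In this proof, conditional statements about phase $j$ are given $\F_{j-1}$ and $\theta_{j}$. We use (\ref{eq:small}), Lemma \ref{lem:law}, and $\sum_{l}\sqrt{|G_{l}|}\le L\sqrt{2q}$.

We have
\[
\|w^{j}\|_{2}^{2}-\|w^{j-1}\|_{2}^{2}\le|G|+2\sum_{l}\Bigl|\sum_{i\in A_{jl}}w_{i}^{j-1}x_{ji}\Bigr|.
\]
The inner sum has conditional mean at most $2aW|G_{l}|$ in absolute value, and conditional standard deviation at most $W\sqrt{|G_{l}|}$. So the right side has expectation at most $(2+8\gamma+4\gamma^{2})qL\le3qL$, and $\E\|w^{J}\|_{2}^{2}\le3qLJ$. Also $\E\mu_{i}^{2}\le Ja^{2}\le\gamma^{3}$ for $i\in G$. A point that is ever inactive has $|w_{i}^{J}|>W$ or $|\mu_{i}|>\gamma$. By Markov's inequality, the number $I$ of such points satisfies
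\[
\E I\le3qLJ/W^{2}+\gamma|G|\le5\gamma qL.
\]

The conditional mean of $D_{jl}$ is $\kappa_{jl}\theta_{jl}$, where $\kappa_{jl}=\frac1q\sum_{i\in A_{jl}}\Lambda_{i}^{j-1}$. Its conditional standard deviation is at most $\sqrt{|G_{l}|}/q$. By (\ref{eq:groups}),
\[
\sum_{l}|\kappa_{jl}-1|\le\frac{3\gamma|G|+I+\gamma qL}{q},
\]
whose expectation is at most $12\gamma L$. Hence $\E\|D_{j}-\theta_{j}\|_{1}\le12\gamma aL+L\sqrt{2/q}\le14\gamma aL$. By Markov's inequality, the second claim fails with probability at most $448\gamma$.

For a fixed $\sigma$, the variable $\langle\sigma,D_{j}\rangle$ is conditionally a sum of at most $2qL$ independent terms in $[-1/q,1/q]$. Its conditional mean is at most $(1+3\gamma)(1+\gamma)aL\le3aL/2$. By Hoeffding's inequality, it exceeds $2aL$ with probability at most $\exp(-a^{2}qL/16)=\exp(-\sqrt{J}L/(16\gamma^{2}))$. There are $J2^{L}\le\exp(2\sqrt{J}L)$ pairs $(j,\sigma)$, so the first claim fails with probability at most $\gamma$.

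Finally, $\sum_{j}\|\theta_{j}\|_{1}$ has mean $aJL/2$ and variance $a^{2}JL/12$. By Chebyshev's inequality, the third claim fails with probability at most $22/(JL)\le\gamma$.
\end{proof}

The main step concerns the correlation between the votes and the label noise,
\[
\Phi_{j}:=\sum_{i\in G}w_{i}^{j}\,\frac{y_{i}-\mu_{i}^{j}}{1-(\mu_{i}^{j})^{2}}=\sum_{i\in G}w_{i}^{j}y_{i}\Lambda_{i}^{j}.
\]
Whatever the host does, $\Phi_{j}$ grows when the selections agree with the signs of $\theta$. The integration by parts below is the usual one in fingerprinting arguments \cite{DSSUV}. The weights $\Lambda_{i}^{j}$ ensure that later phases do not erode, on average, what earlier phases have gained.

\begin{lem}\label{lem:phi}
With probability at least $1-\gamma$,
\[
\Bigl|\Phi_{J}-\frac{2}{a^{2}}\sum_{j}\langle\hat{\sigma}_{j},\theta_{j}\rangle\Bigr|\le\frac{JL}{4a}.
\]
\end{lem}
\begin{proof}
Let $S_{jl}=\sum_{i\in A_{jl}}x_{ji}y_{i}\Lambda_{i}^{j}$ and $Y_{jl}=\tau(\theta_{jl})S_{jl}-2\theta_{jl}/a^{2}$. The update of the votes gives
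\[
\Phi_{j}-\Phi_{j-1}-\frac{2}{a^{2}}\langle\hat{\sigma}_{j},\theta_{j}\rangle=\underbrace{\sum_{i\in G}w_{i}^{j-1}y_{i}(\Lambda_{i}^{j}-\Lambda_{i}^{j-1})}_{U_{j}}+\underbrace{\sum_{l}\hat{\sigma}_{jl}Y_{jl}}_{Z_{j}}.
\]
We show that $U_{j}$ and $Z_{j}$ are martingale differences for $(\F_{j})$.

Given $\F_{j-1}$ and $\theta_{j}$, the terms of $U_{j}$ are independent and centered by Lemma \ref{lem:law}. Each is at most $2W\cdot2a\le4\gamma$ in absolute value. So $\E[U_{j}\mid\F_{j-1}]=0$ and $\E U_{j}^{2}\le32\gamma^{2}qL\le qL$.

For $Z_{j}$, we condition instead on $\F_{j-1}$ and $\tilde{x}_{j}$. This fixes $\hat{\sigma}_{j}$. By Lemma \ref{lem:law}, the $\theta_{jl}$ are then independent, with densities
\[
\rho_{l}(\theta)\propto\prod_{i\in A_{jl}}\bigl(1+\theta y_{i}\Lambda_{i}^{j-1}x_{ji}\bigr),\qquad\theta\in[-a,a].
\]
Differentiating shows that $S_{jl}=(\rho_{l}'/\rho_{l})(\theta_{jl})$, and hence $Y_{jl}=((\tau\rho_{l})'/\rho_{l})(\theta_{jl})$. Since $\tau(\pm a)=0$, we have $\int_{-a}^{a}(\tau\rho_{l})'=0$. The $Y_{jl}$ are therefore conditionally independent and centered. This gives $\E[Z_{j}\mid\F_{j-1}]=0$ and $\E Z_{j}^{2}=\sum_{l}\E Y_{jl}^{2}$.

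To bound the last sum, we return to the first conditioning. The terms of $S_{jl}$ are then independent and centered, so $\E S_{jl}^{2}\le2|G_{l}|$. Thus $\E Z_{j}^{2}\le4|G|+8L/a^{2}\le9qL$.

It follows that $\sum_{j}(U_{j}+Z_{j})$ has mean zero and variance at most $16qLJ$. By Chebyshev's inequality, the claim fails with probability at most
\[
\frac{256\,qa^{2}}{JL}=\frac{256}{\gamma^{2}\sqrt{J}L}\le\gamma.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:attack}
Let $\mathcal{E}$ be $\err$, $\lberr$ or $\rkerr$, according to the display that is attacked. With probability at least $0.999$, we have $\mathcal{E}_{y}>\alpha$ or $\mathcal{E}_{\mu}>\alpha$.
\end{lem}
\begin{proof}
Let $\Delta=\frac{1}{2n}\sum_{i\in G}v_{i}(y_{i}-\mu_{i})$. This is the validation score minus the true score of the final submission of account 1. Given $\F_{J}$, it has mean $\Phi_{J}/(6Wn)$ and variance at most $1/(4n)$. It is within $6\alpha$ of this mean, except with probability
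\[
\frac{1}{144n\alpha^{2}}=\frac{1}{288\gamma^{4}\sqrt{J}L}\le\gamma.
\]
This event and those of Lemmas \ref{lem:D} and \ref{lem:phi} hold together with probability at least $1-452\gamma>0.999$. Assume that they hold and that $\mathcal{E}_{y}\le\alpha$. We must show that $\mathcal{E}_{\mu}>\alpha$.

\emph{Every selection is nearly optimal.} By (\ref{eq:probe}) and Lemma \ref{lem:D}, the validation score of a probe is within $a/8$ of its $\tilde{b}$. So a probe beats all submissions of its account from earlier phases by at least $3a/4-1/n>2\alpha$. We claim that the validation score of $\hat{\sigma}_{j}$ is within $2\alpha$ of the best among the $2^{L}$ probes. If entries are displayed, the entry is within $2\alpha$ of the best submission of the account, so it is a current probe and the claim holds. If ranks are displayed, the best submission of each team member is its current probe, and the claim follows from $\rkerr_{y}\le\alpha$. If only scores are displayed, $\hat{\sigma}_{j}$ can differ from the sign of $D_{j1}$ only if $|D_{j1}|/16\le\alpha$, and the claim holds again. In all cases, (\ref{eq:probe}) gives
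\[
\langle\hat{\sigma}_{j},D_{j}\rangle\ge\|D_{j}\|_{1}-32\alpha L\ge\|D_{j}\|_{1}-aL/8.
\]

\emph{The final submission overfits.} By the last inequality and Lemma \ref{lem:D},
\[
\sum_{j}\langle\hat{\sigma}_{j},\theta_{j}\rangle\ge\sum_{j}\Bigl(\|\theta_{j}\|_{1}-2\|D_{j}-\theta_{j}\|_{1}-\frac{aL}{8}\Bigr)\ge\frac{aJL}{4}.
\]
Lemma \ref{lem:phi} gives $\Phi_{J}\ge JL/(4a)$. Consequently,
\[
\frac{\Phi_{J}}{6Wn}\ge\frac{\sqrt{\gamma J}}{192\,aq}=\frac{\gamma^{5/2}a}{192}\ge10\alpha,\qquad\text{and so }\Delta\ge4\alpha.
\]

\emph{The display is wrong.} By (\ref{eq:room}), both scores of every probe are below $0.68$. Both scores of a final submission are above $0.71$. So a final submission is the best of its account under $R_{y}$ and under $R_{\mu}$. If scores are displayed, the last score of account 1 is within $\alpha$ of its best validation score, and thus exceeds its best true score by at least $3\alpha$. If only ranks are displayed, the true score of account 1 minus that of account 2 is within $1/n$ of $-4\alpha$, by the choice of the bases. The difference of their validation scores is larger by $2\Delta$, so it exceeds $3\alpha$. Since $\rkerr_{y}\le\alpha$, account 1 is ranked above account 2, and therefore $\rkerr_{\mu}>3\alpha$.
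\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of (b) and (c)]
Let $n\le N(\epsilon)$. Set $T=\gamma^{5}n\epsilon^{2}/8$ and $c=\gamma^{5}/32$.

Suppose first that $T<2\gamma^{-5}$. Then $\zeta:=1/(4\sqrt{n})$ exceeds $2c\epsilon$. Consider the two constant instances $\mu\equiv\zeta$ and $\mu\equiv-\zeta$. The relative entropy between their label distributions is at most $3n\zeta^{2}=3/16$, so their total variation distance is below $1/3$. Every test between them thus errs with probability at least $1/3$ on one of them. Submit the all-ones vector and, if only ranks are displayed, submit its negation from a second account. Any display with error below $\zeta/2$ identifies the instance. This proves (b) and (c) in this case.

Suppose now that $T\ge2\gamma^{-5}$, and take
\[
J=\lfloor\min\{B,T^{2}\}\rfloor,\qquad L=\lfloor T/\sqrt{J}\rfloor.
\]
Then $J,L\ge1$ and $T/2\le\sqrt{J}L\le T$. Since $a^{2}=8\gamma^{-2}\sqrt{J}L/n$, we get
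\[
\gamma^{3}\epsilon^{2}/2\le a^{2}\le\gamma^{3}\epsilon^{2}.
\]
Together with $J\le1/\epsilon^{2}$, this proves (\ref{eq:cond}). It also gives $\alpha\ge2c\epsilon$.

We count the submissions. We have $T\le\gamma\Gamma(B)\le\gamma\Gamma(k)=2\gamma\sqrt{k}$. If $T^{2}\le B$, then $L=1$ and $J2^{L}\le8\gamma^{2}k$. If $T^{2}>B$, then $J\ge B/2$ and $k/B\ge1/(4\gamma^{2})$. In that case
\[
L\le\sqrt2\,\gamma\left(2+\ln\frac{k}{B}\right)\le\frac12\log_{2}\frac{k}{B},\qquad\text{so }J2^{L}\le\sqrt{Bk}\le2\gamma k.
\]
Either way $2\le J2^{L}\le k/2$, and the attack makes at most $J2^{L}+2\le k$ submissions.

It remains to check (\ref{eq:room}). As $J\le M/\epsilon$ and $a\le\gamma\epsilon$, we have $a(1+4J/M)\le5\gamma$. So it suffices that each account be used in at most $1+4J/M$ phases.
\begin{itemize}
\item For (b), each account is used in at most $\lceil J/M\rceil$ phases.
\item For (c) with $n\le\sqrt{B}/\epsilon^{2}$, we have $T^{2}\le B$ and hence $L=1$. The attack on scores uses each account in at most $\lceil J/M\rceil$ phases. If $M\ge2$, the attack on ranks has $\lfloor M/2\rfloor\ge M/4$ teams.
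\item For (c) with $M\ge k$, the attack on ranks has at least $J$ teams. A leaderboard that displays scores is attacked through the ranking that they induce, using $\rkerr_{\nu}\le2\,\lberr_{\nu}$.
\end{itemize}
In each case Lemmas \ref{lem:attack} and \ref{lem:two} provide a fixed instance and a strategy for which the error exceeds $\alpha/2\ge c\epsilon$ with probability at least $1/3$.
\end{proof}

\section{Discussion}

The lower bound does not depend on allowing noiseless labels. Given a leaderboard, form a new one that flips each label with probability $1/4$, runs the old one, and replaces each displayed score $R$ by $2R-\frac12$. Its error on $\mu$ is twice the error of the old one on $\mu/2$. So (b) and (c) hold, with $c/2$ in place of $c$, on instances where every label takes each value with probability at least $1/4$.

The lower bound also holds for an i.i.d.\ sample whose inputs are then published. Let $X$ be uniform on a set of $100n^{2}$ elements. Put each element independently in group $l$ with probability $1/(8L)$, and in no group with the remaining probability. Give it signs, a mean and a label as in Section \ref{sec:attack}. With probability at least $0.99$, the $n$ inputs are distinct and their groups satisfy (\ref{eq:groups}). Lemma \ref{lem:attack} applies on this event, which is enough for the argument of Lemma \ref{lem:two}.

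The theorem extends to accuracy with any number of classes, with constants that do not depend on this number. The attack simply uses two of the classes. In the algorithm, take $\phi(u)=\frac{1}{\sqrt2}(1,\mathbf{e}(u)/\sqrt{n})$, where $\mathbf{e}(u)$ lists the indicator vectors of the $n$ predicted classes. The role of $\phi(y)$ in Lemma \ref{lem:eta} is played by $\sqrt2\,(0,\mathbf{e}(y)/\sqrt{n})$, which has norm $\sqrt2$. The last step of the proof of (a) compares $y$ with a copy in which one label is redrawn.

The results have limits. The guarantee in (a) is in expectation, and we have not found the optimal dependence on a small failure probability. For displays of scores alone or ranks alone with $M<k$, the bounds on $n$ can differ by the factor $2+\ln(k/B)$. The constants are far from optimized, and the attacker is a worst-case one who already predicts most labels correctly. Finally, the lower bound concerns true scores on inputs that are known to be scored. It does not apply to competitions that run submitted code on hidden inputs.

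For a host who does publish the inputs, the theorem measures what policing accounts can achieve. When submissions are plentiful, going from unlimited accounts down to a single one reduces the required number of labels by a factor of order $\epsilon^{-1/2}$. Once the whole competition has more than $1/\epsilon$ accounts, further accounts do not change the order of the optimal worst-case error.

\end{document}
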